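# Sharp Learning Rates When Only the Observed Empirical Risk Is Gradient-Dominated

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast rates for nonconvex learning are usually derived by assuming gradient dominance of the population risk, or of the empirical risk across training sets. We ask what follows if gradient dominance, with constant $\mu$, is known only for the training set at hand. We show that this controls the excess risk of *every* empirical minimizer, in any dimension. The rate has two terms. The first is the strongly convex rate $\log(1/\delta)/(\mu n)$, up to a squared logarithm of the condition number. The second equals $1/(n\delta)$ for $\delta\ge n^{-1/2}$ and has a Gaussian tail for smaller $\delta$. No algorithm can improve the order of the second term, or the first by more than that logarithmic factor. As consequences, we obtain dimension-free rates for stochastic gradient descent and show that the population risk inherits gradient dominance up to an additive error.

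**Index Terms**—Gradient Dominance, Learning Rates, Stochastic Gradient Descent, Anti-concentration

## 1 Introduction

Gradient dominance, also called the Polyak–Łojasiewicz condition, lets stochastic gradient descent (SGD) minimize a nonconvex training objective at a strongly convex rate [2]. It also allows a continuum of minimizers, which have the same training error but may behave differently on new examples.

Lei and Tang [1] assume that the empirical risk of a sample $S$ is gradient-dominated with a constant $\mu_S$ *that depends on the sample*, and they tune the step sizes to it. Their excess risk bound is of order $d/n$ up to logarithms, where $d$ is the dimension and $n$ the sample size. The constant $\mu_S$ controls their computational error. Their statistical error is handled by uniform convergence, and the last step of the proof applies gradient dominance to the population risk.

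This suggests a question: *what learning rate does $\mu_S$ guarantee by itself?* Uniform convergence costs a factor of $d$. Stability arguments need the inequality on perturbed samples, where it may fail.

In this paper, we determine the rate up to a logarithmic factor in the condition number. Let $G$ bound the gradient noise, and let $B$ bound the disagreement between the losses of two empirical minimizers. The worst-case probability that $\mu_S\ge\mu$ and some empirical minimizer has excess risk above $\epsilon$ behaves as

$$\exp\Big(-\frac{\mu n\epsilon}{G^2}\Big)+\frac{B}{n\epsilon}\exp\Big(-\frac{n\epsilon^2}{B^2}\Big).$$

The polynomial part comes from samples that are well conditioned by coincidence. The main step of the proof shows that a minimizer for one gradient-dominated sample nearly minimizes the risk of an independent one, even if such samples are rare.

Section 2 gives the setting, and Section 3 states this transfer result. Section 4 contains the upper and lower bounds. Section 5 reviews related work, and Section 6 concludes. Proofs are in the Supplemental Material.

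## 2 Problem Formulation

Let $\rho$ be a probability measure on a Borel subset $\mathcal Z$ of a Euclidean space, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a Borel loss. For $n\ge2$ and $S=(z_1,\dots,z_n)\sim\rho^n$, define

$$F(w)=\mathbb E_z f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad \Delta_S(w)=F_S(w)-\inf F_S.$$

Write $F^*=\inf F$ and $M_S=\arg\min F_S$. SGD starts from $w_1=0$ and iterates

$$w_{t+1}=w_t-\eta_t\nabla f(w_t;z_{j_t}),\tag{1}$$

with independent uniform indices $j_t\in[n]$. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{osc}h=\sup h-\inf h$. The letter $C$ denotes universal constants.

### 2.1 Assumptions

**Assumption 1.** Each $f(\cdot;z)$ has an $L$-Lipschitz gradient, and $b=\sup_zf(0;z)<\infty$.

**Assumption 2.** $\|\nabla f(w;z)-\nabla f(w;z')\|\le G$ for all $w,z,z'$.

Up to a constant, Assumption 2 is the variance bound of [1] required for every sample and at every $w$, rather than only at the iterates. It holds for a Lipschitz loss plus any data-independent regularizer. For $H\in\{F,F_S\}$, the assumptions give

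$$\|\nabla H(w)\|^2\le2L(H(w)-\inf H),\qquad \operatorname{osc}\big(f(w;\cdot)-f(w';\cdot)\big)\le G\|w-w'\|.\tag{2}$$

### 2.2 The observed dominance constant

Let $\mu_S$ be the largest number in $[0,L]$ such that $2\mu_S\Delta_S(w)\le\|\nabla F_S(w)\|^2$ for all $w$. This is twice the constant of [1], and it may be zero. Fix $\mu\in(0,L]$ and put

$$\mathcal E=\{S:\mu_S\ge\mu\},\qquad p=\rho^n(\mathcal E).$$

*We assume no lower bound on $p$.* A statement holds *with confidence $1-\delta$ on $\mathcal E$* if the probability that $S\in\mathcal E$ and the statement fails is at most $\delta$.

Gradient dominance implies quadratic growth [2]: for $S\in\mathcal E$ and every $w$, there is $\bar w\in M_S$ with

$$\tfrac\mu2\|w-\bar w\|^2\le\Delta_S(w).\tag{3}$$

The next assumption is needed only for excess risks.

**Assumption 3.** $\operatorname{osc}(f(w;\cdot)-f(w';\cdot))\le B$ whenever $S\in\mathcal E$ and $w,w'\in M_S$.

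One may take $B=2$ for a regularized $[0,1]$-valued loss, and $B=GD$ if these sets $M_S$ have diameter at most $D$. For $\delta\in(0,1)$, we abbreviate

$$\kappa=\frac L\mu,\qquad \beta=\frac{G^2}{\mu n},\qquad \Gamma=\log^2\big(e\min\{n,\kappa\}\big),\qquad\lambda=\log\frac e\delta.$$

## 3 Transfer of Minimizers Between Samples

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\tau=C_0\Gamma\beta\lambda$ for a suitable universal $C_0\ge1$. With confidence $1-\delta$ on $\mathcal E$, every $w\in M_S$ satisfies*

$$\rho^n\{U\in\mathcal E:\Delta_U(w)>\tau\}\le\delta/8.\tag{4}$$

A fresh sample estimates the population gradient at any fixed point. This gives a bound that does not involve $B$ or $p$.

**Corollary 2.** *Under Assumptions 1 and 2, with confidence $1-\delta$ on $\mathcal E$, all $w\in\mathbb R^d$ satisfy*

$$\|\nabla F(w)\|^2\le4\kappa L\Delta_S(w)+\frac{C\kappa\Gamma G^2\lambda}{n}.$$

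**Remark 1.** The statistical error obtained from [1, Corollary 2] is of order $(d+\lambda)/n$ on a bounded ball. There, $d$ is removed only for losses of the form $\phi(\langle w,x\rangle,y)$. Corollary 2 above needs neither a ball nor this structure.

## 4 Learning Rates

### 4.1 Upper bounds

Define the nonincreasing function

$$\Psi_n(p)=\min\Bigg\{\frac1{np},\ \sqrt{\frac{\log\big(e+1/(p\sqrt n)\big)}{n}}\Bigg\}.$$

**Theorem 3.** *Under Assumptions 1–3, with confidence $1-\delta$ on $\mathcal E$, all $w\in\mathbb R^d$ satisfy*

$$F(w)-F^*\le2\kappa\Delta_S(w)+\frac{C\Gamma G^2\lambda}{\mu n}+CB\,\Psi_n(\max\{p,\delta\}).\tag{5}$$

*Moreover, let $X=\sup_{w\in M_S}F(w)-F^*$ on $\mathcal E$ and $X=0$ elsewhere. Then $\mathbb EX\le C(\Gamma\beta+B/n)$, and for every $\epsilon>0$,*

$$\Pr\{X>\epsilon\}\le C\exp\Big(-\frac{\mu n\epsilon}{C\Gamma G^2}\Big)+\frac{CB}{n\epsilon}\exp\Big(-\frac{n\epsilon^2}{CB^2}\Big).\tag{6}$$

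**Remark 2.** The last term of (5) is at most $CB\Psi_n(\delta)$, so the bound can be used without knowing $p$. If even one percent of samples belong to $\mathcal E$, that term is $O(B/n)$ for every $\delta$.

**Remark 3.** The second term of (6) is negligible under the usual assumption that *all* samples belong to $\mathcal E$. Indeed, let $U$ be $S$ with $z_1$ replaced by $z$. Then $\|\nabla F_U\|\le G/n$ on $M_S$. For $w,w'\in M_S$ and $h=f(w;\cdot)-f(w';\cdot)$, this gives $|h(z)-h(z_1)|=n|F_U(w)-F_U(w')|\le\beta/2$. Hence one may take $B=\beta$.

The population risk also inherits an approximate form of the condition.

**Corollary 4.** *Under Assumptions 1–3, if $p>0$, then all $w$ satisfy*

$$F(w)-F^*\le\frac2\mu\|\nabla F(w)\|^2+C\Gamma\beta\log\frac ep+CB\Psi_n(p).$$

We now apply these bounds to the step sizes of [1, Theorem 7].

**Theorem 5.** *Let Assumptions 1 and 2 hold. Run (1) with $\eta_t=4/(\mu_S(t+t_0))$ and $t_0=8L/\mu_S$, and put*

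$$r_T=\frac{\kappa^3b}{T^2}+\frac{\kappa(\kappa+\lambda)G^2}{\mu T}+\frac{\Gamma G^2\lambda}{\mu n}.$$

*With confidence $1-\delta$ on $\mathcal E$, we have $\|\nabla F(w_{T+1})\|^2\le CLr_T$ and, under Assumption 3,*

$$F(w_{T+1})-F^*\le Cr_T+CB\Psi_n(\max\{p,\delta\}).$$

**Remark 4.** Suppose that $F$ is also gradient-dominated, and take $T\asymp n$. The gradient bound then gives excess risk $O(\log(e/\delta)/n)$ without Assumption 3. The corresponding bound in [1] is $O\big(n^{-1}(d+\log(1/\delta))\log^2n\log^2(1/\delta)\big)$.

### 4.2 Lower bounds

Both terms of (6) are necessary, already in one dimension.

**Theorem 6.** *Fix $n,\mu,G,B$ and a possibly randomized learner $S\mapsto\hat w$. In each case below, there is a convex problem with $d=1$ and $L=\mu$ that satisfies Assumptions 1–3, has $\mu_S>0$ for every $S$, and for which $\Pr\{S\in\mathcal E,\ F(\hat w)-F^*\ge\epsilon\}$ is at least*

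*(a) $\ \dfrac14\exp\Big(-\dfrac{32\mu n\epsilon}{G^2}\Big)$, for any given $0<\epsilon\le\dfrac{G^2}{32\mu}$;*

*(b) $\ \dfrac{B}{200n\epsilon}\exp\Big(-\dfrac{64n\epsilon^2}{B^2}\Big)$, for any given $\dfrac B{4n}\le\epsilon\le\dfrac B{16}$.*

**Remark 5.** Take $\epsilon=B/\sqrt n$ in (b), with $n$ large. With probability of order $n^{-1/2}$, the sample has condition number one and the excess risk is of order $n^{-1/2}$. Thus $\mu_S$ alone cannot give a rate $\operatorname{polylog}(n/\delta)/n$. Some further hypothesis, such as the population condition used in the proof in [1], is necessary.

### 4.3 Sketch of the proof

Let $w_S\in M_S$, and consider its expected suboptimality after a block of $S$ is resampled. The classical stability argument uses the additivity of this quantity over disjoint blocks. Independent resampling, however, may leave $\mathcal E$.

We instead couple four samples, with neither, one or both of two blocks replaced, so that each has the same conditional law inside $\mathcal E$. Their minimal risks cancel in expectation, and additivity remains exact. The coupling has small relative entropy, so concentration lets us change couplings between merges. Merging blocks dyadically proves Theorem 1, and smoothness limits the number of levels to $O(\log(e\kappa))$.

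For Theorem 3, suppose that two minimizers of $F_S$ have different population risks. By Theorem 1, most samples in $\mathcal E$ have exact minimizers near both. Changing a sample only in favor of one of the two would break this tie. These samples therefore form an antichain, and Sperner's theorem bounds their probability.

## 5 Discussions

**Uniform convergence.** Uniform convergence of gradients gives fast rates under population gradient dominance [1], [7], [8]. For general losses, these results depend on the dimension. Li, Tang and Liu [5] obtain $\widetilde O(F^*/n+1/n^2)$ once $n$ exceeds a multiple of $d$. Tong, Ikeda and Kawasumi [6] obtain rates of order $d/n$, up to subpolynomial factors, with heavy-tailed noise. We need no population condition and no restriction on $d$, but we do not treat heavy-tailed noise or the improvement for small $F^*$.

**Stability-based analysis.** The closest results are those of Charles and Papailiopoulos [3] and Lei and Ying [4]. The former assume a common constant for all samples, and need an additional condition on the minimizers for uniform stability. The latter prove an $O(1/(\mu n))$ bound in expectation from a dominance condition over the law of the sample. High-probability fast rates are known for uniformly stable algorithms under a Bernstein condition [9], and for gradient-stable algorithms under population gradient dominance [10]. Almost-everywhere stability [11] tolerates a small set of bad samples, whereas here almost all samples may be bad.

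**Data-dependent bounds and tools.** Our guarantee has the form of a luckiness bound [12]. Lemma II.1 is a variant of standard perturbation estimates under quadratic growth [13], which Raginsky and Recht [14] apply to generalization. Dyadic blocks appear in the stability analysis of [15], and Lipschitz extension is combined with McDiarmid's inequality in [16]. The four-sample coupling is the conditionally independent gluing used in [17], [18]. The use of Sperner's theorem for anti-concentration is due to Erdős [19]. The optimization estimate in Theorem 5 follows a standard exponential-moment argument, as in [20].

## 6 Conclusions

The dominance constant of a single training objective gives a dimension-free learning rate for all of its minimizers. The rate is $1/n$ in expectation, with an unavoidable polynomial range in its tail. For bounded condition number, our tail bound is sharp up to constants.

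We do not know whether the factor $\Gamma$ can be removed. It would also be useful to treat gradient dominance that holds only near the optimization path.

# Supplemental Material

Lipschitz functions of samples are understood with respect to the Hamming distance $d_H$. We write $\mathrm K(Y)$ for the relative entropy of the law of $Y\in\mathcal Z^k$ with respect to $\rho^k$. The projections and partial infima below are universally measurable, and the one selection we use exists by the Jankov–von Neumann theorem [22, Ch. 7]. A claim with confidence $1-\delta$ is void if $p\le\delta$, so in proving one we assume $p>\delta$.

## I Concentration and Anti-concentration Inequalities

**Lemma I.1** (McDiarmid and Bernstein [21]). *Let $Y\sim\rho^k$ and $t>0$.*

*(a) If $\varphi$ is $c$-Lipschitz, then $\Pr\{\varphi(Y)-\mathbb E\varphi\ge ct\sqrt k\}\le e^{-2t^2}$.*

*(b) If $h$ has variance $\sigma^2$ and $\operatorname{osc}h\le B$, then*

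$$\Pr\Big\{\frac1k\sum_ih(Y_i)\le\mathbb Eh-t\Big\}\le\exp\Big(-\frac{kt^2}{2\sigma^2+2Bt/3}\Big).$$

For fixed $w$, the function $\|\sum_{i\le k}(\nabla f(w;Y_i)-\nabla F(w))\|$ is $G$-Lipschitz and has mean at most $G\sqrt k$. Hence, by (a) and (2), for fixed $w,w'$ and $U\sim\rho^n$, each of the following fails with probability at most $e^{-2\lambda}\le\delta/7$:

$$\|\nabla F_U(w)-\nabla F(w)\|\le2G\sqrt{\lambda/n},\tag{I.1}$$

$$F(w)-F(w')\le F_U(w)-F_U(w')+G\|w-w'\|\sqrt{\lambda/n}.\tag{I.2}$$

**Lemma I.2.** *Let $(S,Y)\in\mathcal Z^n\times\mathcal Z^k$ satisfy $\mathrm K(S,Y)\le4\log(1/\delta)$. Suppose each $\varphi(s,\cdot)$ is $c$-Lipschitz, with $\rho^k$-mean $\bar\varphi(s)$. Then*

$$\|\varphi(S,Y)-\bar\varphi(S)\|_{L^2}\le2c\sqrt{\lambda k}.$$

*Proof.* Put $\Xi=(\varphi-\bar\varphi)^2/(c^2k)$. Lemma I.1(a) gives $\int e^\Xi\, d\rho^{n+k}\le1+\int_0^\infty2e^{-t}dt=3$. By the variational formula for relative entropy, $\mathbb E\,\Xi(S,Y)\le \mathrm K(S,Y)+\log3\le4\lambda$. □

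**Lemma I.3.** *Let $h$ have mean $a>0$, standard deviation $\sigma\ge\gamma>0$, and $\operatorname{osc}h\le B$. Write $U\prec U'$ if $U\ne U'$ and $h(U_i')>h(U_i)+\gamma$ at every index where they differ. Suppose that $\mathcal A\subset\mathcal Z^n$ contains no pair $U\prec U'$, and that $\frac1n\sum_ih(U_i)\le a/2$ on $\mathcal A$. Then*

$$\rho^n(\mathcal A)\le\frac{12B}{na}\exp\Big(-\frac{na^2}{12B^2}\Big).$$

*Proof.* We first show that a subset of $\mathcal Z^k$ with no comparable pair has measure at most $B/(\sigma\sqrt k)$. Generate each coordinate by drawing two independent examples and choosing one with a fair coin. Call the coordinate active if their $h$-values differ by more than $\gamma$. The probability $q$ of this satisfies $2\sigma^2\le\gamma^2+qB^2$, so $q\ge\sigma^2/B^2$.

Condition on all pairs and on the inactive coins. If $N$ coordinates are active, the coin outcomes leading into the set form an antichain in $\{0,1\}^N$. By Sperner's theorem, their probability is at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. Since $\mathbb E(N+1)^{-1}\le1/(kq)$, the claim follows from Jensen's inequality.

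Now split $[n]$ into two parts, each of size at least $n/3$. On $\mathcal A$, the average of $h$ over at least one part is at most $a/2$. For a given part, the geometric mean of Chebyshev's bound and Lemma I.1(a) bounds the probability of this by

$$\frac{2\sigma}{a\sqrt{n/3}}\exp\Big(-\frac{na^2}{12B^2}\Big).$$

Given that part, the section of $\mathcal A$ in the other part has measure at most $B/(\sigma\sqrt{n/3})$. Multiply the two bounds and sum over the two parts. □

## II Proofs on the Transfer of Minimizers

Write $D(w,U)=n\Delta_U(w)$.

**Lemma II.1.** *For every $w$, every $U\in\mathcal E$ and every $U'\in\mathcal Z^n$,*

$$\sqrt{D(w,U)}\le\sqrt{D(w,U')}+\sqrt{2\beta}\,d_H(U,U').$$

*Proof.* Let $k=d_H(U,U')$ and choose $\bar w\in M_U$ by (3). By (2),

$$D(w,U)\le n\big(F_{U'}(w)-F_{U'}(\bar w)\big)+kG\|w-\bar w\|\le D(w,U')+k\sqrt{2\beta D(w,U)}.$$

For nonnegative numbers, $x^2\le y^2+cx$ implies $x\le y+c$. □

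Consequently, the function

$$\phi_w(U)=\inf_{U'\in\mathcal E}\Big\{\sqrt{D(w,U')}+\sqrt{2\beta}\,d_H(U,U')\Big\}$$

is $\sqrt{2\beta}$-Lipschitz on $\mathcal Z^n$ and equals $\sqrt{D(w,\cdot)}$ on $\mathcal E$. Let $m(w)$ be its $\rho^n$-mean. By (2), both $\phi_w$ and $m(w)$ are Lipschitz in $w$. Lemma I.1(a) gives, for each sign,

$$\rho^n\big\{\pm(\phi_w-m(w))>\sqrt{\beta nt}\big\}\le e^{-t}.\tag{II.1}$$

**Lemma II.2.** *Let $(Y_1,Y_2,Y_3)$ be a random sample split into three blocks. There are $Y_1',Y_2'$ such that replacing $Y_1$ by $Y_1'$, or $Y_2$ by $Y_2'$, or both, preserves the law of the sample, and*

$$\mathrm K(Y_1,Y_1',Y_2,Y_2',Y_3)\le4\,\mathrm K(Y_1,Y_2,Y_3).$$

*Proof.* If $Y'$ is a conditionally independent copy of $Y$ given $W$, the chain rule gives $\mathrm K(Y,Y',W)=2\mathrm K(Y,W)-\mathrm K(W)\le2\mathrm K(Y,W)$. First copy $Y_2$ given $(Y_1,Y_3)$. Then copy $Y_1$ given $(Y_2,Y_2',Y_3)$. The first step makes $(Y_1,Y_2',Y_3)$ equal in law to the original sample. The second makes $(Y_1',Y_2,Y_2',Y_3)$ equal in law to $(Y_1,Y_2,Y_2',Y_3)$. □

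### II.1 Proof of Theorem 1

Put $\theta=\sqrt{8\beta\lambda}$ and $\ell=\lceil\log_2\min\{n,8\kappa\}\rceil$. Define

$$E=\big\{S\in\mathcal E:\ m(w)>(4\ell+6)\theta\sqrt n\ \text{ for some }w\in M_S\big\}.$$

It suffices to prove $\rho^n(E)\le\delta$. Indeed, for $S\in\mathcal E\setminus E$, inequality (II.1) with $t=3\lambda$ gives (4) with threshold $2(4\ell+6)^2\theta^2+6\beta\lambda\le C_0\Gamma\beta\lambda$.

Suppose that $\rho^n(E)>\delta$. For the rest of this proof, let $S$ have the law $\nu=\rho^n(\cdot\mid E)$. This law is exchangeable, and $\mathrm K(S)\le\log(1/\delta)$. Select a witness $w_S\in M_S$ for each $S\in E$, and set $w_S=0$ elsewhere. By sorting the sample before selecting, we make $w_S$ permutation invariant.

For $I\subset[n]$, let $m_I(S)$ be the mean of $\phi_{w_S}(U)$ when $U$ is obtained from $S$ by redrawing the coordinates in $I$ from $\rho$. Put $a_I=\|m_I(S)\|_{L^2}$. Since $\phi_{w_S}(S)=0$, we have $a_I\le\sqrt{2\beta}\,|I|$. The definition of $E$ gives

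$$a_{[n]}>(4\ell+6)\theta\sqrt n.\tag{II.2}$$

Call a random sample $U$ an *$I$-copy* of $S$ if $U\sim\nu$, $U=S$ outside $I$, and $\mathrm K(S,U_I)\le4\log(1/\delta)$. Such copies exist by Lemma II.2, and they lie in $\mathcal E$ almost surely. For every $I$-copy, Lemma I.2 gives

$$\Big|\sqrt{\mathbb ED(w_S,U)}-a_I\Big|\le\theta\sqrt{|I|},\tag{II.3}$$

$$\Big\|\sum_{i\in I}\big(\nabla f(w_S;U_i)-\nabla F(w_S)\big)\Big\|_{L^2}\le3G\sqrt{\lambda|I|}.\tag{II.4}$$

*Step 1: merging blocks.* Let $I,J$ be disjoint. Lemma II.2 provides an $I$-copy $S^I$, a $J$-copy $S^J$ and an $(I\cup J)$-copy $S^{IJ}$ with

$$F_{S^{IJ}}+F_S=F_{S^I}+F_{S^J}.$$

The infima of these four functions lie in $[0,b]$ and have the same expectation. Since $D(w_S,S)=0$, it follows that

$$\mathbb ED(w_S,S^{IJ})=\mathbb ED(w_S,S^I)+\mathbb ED(w_S,S^J).$$

Applying (II.3) three times and using the triangle inequality in $\mathbb R^2$, we obtain

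$$a_{I\cup J}\le\sqrt{a_I^2+a_J^2}+2\theta\sqrt{|I|+|J|}.$$

Halve $[n]$ repeatedly to get partitions $\mathcal P_j$ into $2^j$ blocks of size at most $\lceil n2^{-j}\rceil$, allowing empty blocks. Let $A_j=(\sum_{I\in\mathcal P_j}a_I^2)^{1/2}$. Minkowski's inequality gives $A_j\le A_{j+1}+2\theta\sqrt n$. Hence

$$a_{[n]}=A_0\le A_\ell+2\ell\theta\sqrt n.\tag{II.5}$$

If $2^\ell\ge n$, the blocks of $\mathcal P_\ell$ have at most one element. Then $A_\ell\le\sqrt{2\beta n}\le\theta\sqrt n$, which contradicts (II.2).

*Step 2: stopping early by smoothness.* In the remaining case, $8\kappa\le2^\ell<n$. Put $g=\|\nabla F(w_S)\|_{L^2}$. The vectors $\nabla f(w_S;z_i)$ sum to zero, so each has norm at most $G$. They are also exchangeable, so their pairwise inner products have nonpositive expectation. Therefore

$$\Big\|\sum_{i\in I}\nabla f(w_S;z_i)\Big\|_{L^2}\le G\sqrt{|I|}.$$

For an $I$-copy $U$, gradient dominance of $F_U$ and $\nabla F_S(w_S)=0$ give

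$$D(w_S,U)\le\frac1{2\mu n}\Big\|\sum_{i\in I}\big(\nabla f(w_S;U_i)-\nabla f(w_S;z_i)\big)\Big\|^2.$$

Together with (II.3) and (II.4), this yields

$$a_I\le\theta\sqrt{|I|}+\frac{|I|g+4G\sqrt{\lambda|I|}}{\sqrt{2\mu n}}=\frac{|I|g}{\sqrt{2\mu n}}+2\theta\sqrt{|I|}.$$

Since $\sum_{I\in\mathcal P_\ell}|I|^2\le2n^22^{-\ell}\le n^2/(4\kappa)$, we get

$$A_\ell\le g\sqrt{n/(8L)}+2\theta\sqrt n.$$

To bound $g$, take an $[n]$-copy $U$. By (2), $\|\nabla F_U(w_S)\|^2\le2LD(w_S,U)/n$. So (II.3) and (II.4) give

$$g\le\sqrt{2L/n}\,\big(A_0+\theta\sqrt n\big)+3G\sqrt{\lambda/n}.$$

Using $L\ge\mu$, the last two displays imply $A_\ell\le\frac12A_0+3\theta\sqrt n$. Substituting into (II.5) gives $A_0\le(4\ell+6)\theta\sqrt n$, which again contradicts (II.2). □

### II.2 Proof of Corollary 2

Fix $S\in\mathcal E$ satisfying the conclusion of Theorem 1. Given $w$, choose $\bar w\in M_S$ by (3). Since $p>\delta/8+\delta/7$, some $U\in\mathcal E$ satisfies both $\Delta_U(\bar w)\le\tau$ and (I.1) at $\bar w$. By (2),

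$$\|\nabla F(\bar w)\|\le\sqrt{2L\tau}+2G\sqrt{\lambda/n}\le4\sqrt{L\tau}.$$

Finally, $\|\nabla F(w)\|^2\le2\|\nabla F(\bar w)\|^2+2L^2\|w-\bar w\|^2\le32L\tau+4\kappa L\Delta_S(w)$. □

## III Proofs of the Upper Bounds

### III.1 Proof of Theorem 3

Fix $v$ with $F(v)\le F^*+\tau$. Call a sample $U$ *typical* if $|\phi_v(U)-m(v)|\le\sqrt{3\beta n\lambda}$. By (II.1), this fails with probability at most $\delta/10$. With confidence $1-2\delta$ on $\mathcal E$, the sample $S$ is typical and satisfies the conclusion of Theorem 1. Fix such an $S$.

*Step 1: one minimizer has small population risk.* Choose $\bar v\in M_S$ by (3), and let $s=\|v-\bar v\|$. Since $p>\delta$, there is a typical $U\in\mathcal E$ that satisfies $\Delta_U(\bar v)\le\tau$ and (I.2) for the pair $(\bar v,v)$. Typicality of $S$ and $U$ gives $\sqrt{\Delta_S(v)}\le\sqrt{\Delta_U(v)}+2\sqrt{3\beta\lambda}$. Hence $\Delta_U(v)\ge\mu s^2/4-12\beta\lambda$, and

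$$F(\bar v)-F(v)\le\tau+12\beta\lambda-\frac{\mu s^2}4+Gs\sqrt{\frac\lambda n}\le\tau+13\beta\lambda.$$

Thus $F(\bar v)\le F^*+15\tau$.

*Step 2: all minimizers have similar population risk.* Let $w\in M_S$, $h=f(w;\cdot)-f(\bar v;\cdot)$ and $a=\mathbb Eh$. Suppose that $a>16\tau$. Since $h$ sums to zero over $S$, we have $a\le B$. Define

$$\mathcal A=\{U\in\mathcal E:\Delta_U(w)\le\tau,\ \Delta_U(\bar v)\le\tau\}.$$

By (4), $\rho^n(\mathcal A)\ge p/2$. On $\mathcal A$, the average of $h$ is at most $\tau\le a/2$.

Put $r=\sqrt{2\tau/\mu}$ and $\gamma=2Gr=\sqrt{8n\beta\tau}$. We claim that $\mathcal A$ contains no pair $U\prec U'$ in the sense of Lemma I.3. Given $U,U'\in\mathcal A$, use (3) to choose $x\in M_{U'}$ within distance $r$ of $w$, and $y\in M_U$ within distance $r$ of $\bar v$. For $\tilde h=f(x;\cdot)-f(y;\cdot)$, minimality gives

$$\sum_i\tilde h(U_i')\le0\le\sum_i\tilde h(U_i).$$

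By (2), $\operatorname{osc}(\tilde h-h)\le\gamma$. So $U\prec U'$ would make the left sum strictly larger than the right sum. This proves the claim.

Let $\sigma^2$ be the variance of $h$. If $\sigma\ge\gamma$, Lemma I.3 yields

$$p\le\frac{24B}{na}\exp\Big(-\frac{na^2}{12B^2}\Big).\tag{III.1}$$

If $\sigma<\gamma$, then Lemma I.1(b), together with $\log(2/p)\le\lambda$ and $\beta\lambda\le\tau$, gives

$$\frac a2\le\sqrt{\frac{2\gamma^2\lambda}n}+\frac{2B\log(2/p)}{3n}\le4\tau+\frac{2B\log(2/p)}{3n}.$$

Since $4\tau<a/4$, we get $p\le2e^{-na/(3B)}\le\frac{12B}{na}e^{-na/(6B)}$. As $a\le B$, inequality (III.1) holds in this case too.

With $u=\sqrt n\,a/B$, (III.1) reads $p\sqrt n\le24u^{-1}e^{-u^2/12}$. Hence $u\le24/(p\sqrt n)$. Also, either $u\le24$ or $u^2\le12\log(1/(p\sqrt n))$. Therefore $a\le24B\Psi_n(p)$. Including the case $a\le16\tau$, we have proved

$$\sup_{w\in M_S}F(w)-F^*\le31\tau+24B\Psi_n(p).\tag{III.2}$$

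*Step 3: the stated bounds.* For arbitrary $w$, take $\bar w$ from (3). Smoothness and (2) give

$$F(w)-F^*\le F(\bar w)-F^*+\frac{\|\nabla F(\bar w)\|^2}{2L}+L\|w-\bar w\|^2\le2\big(F(\bar w)-F^*\big)+2\kappa\Delta_S(w).$$

Applying (III.2) with $\delta/2$ in place of $\delta$ proves (5).

Assume $p>0$, since otherwise $X=0$ almost surely. For every $\delta$, we have shown that

$$\Pr\{X>C\Gamma\beta\log(e/\delta)+24B\Psi_n(p)\}\le\delta.$$

Integrating, and using $X=0$ outside $\mathcal E$ and $p\Psi_n(p)\le1/n$, gives the bound on $\mathbb EX$.

If $24B\Psi_n(p)\le\epsilon/2$, the same inequality bounds $\Pr\{X>\epsilon\}$ by the first term of (6). Otherwise, put $u=\sqrt n\,\epsilon/(48B)$. Then $1/(p\sqrt n)>\max\{u,e^{u^2}-e\}\ge C^{-1}ue^{u^2/2}$. So $\Pr\{X>\epsilon\}\le p$ is bounded by the second term. □

### III.2 Proof of Corollary 4

Fix $w$ and take $\delta=p/4$. Every $U\in\mathcal E$ satisfying (I.1) at $w$ has

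$$\Delta_U(w)\le\|\nabla F(w)\|^2/\mu+4\beta\lambda.$$

Choose one such sample $S$ for which (5) also holds, and take $\bar w\in M_S$ from (3). Choose another such sample $U$ that satisfies (I.2) for $(w,\bar w)$. Both exist because the excluded sets have measure less than $p$. Then

$$F(w)-F(\bar w)\le\Delta_U(w)+\tfrac\mu2\|w-\bar w\|^2+\tfrac12\beta\lambda\le\Delta_U(w)+\Delta_S(w)+\beta\lambda.$$

Adding (5) at $\bar w$ gives the result. □

### III.3 Proof of Theorem 5

Condition on $S\in\mathcal E$. Write $\Delta_t=\Delta_S(w_t)$, $g_t=\nabla F_S(w_t)$ and $\xi_t=\nabla f(w_t;z_{j_t})-g_t$. The vector $\xi_t$ is conditionally centered, and $\|\xi_t\|\le G$. Since $L\eta_t\le1$, smoothness gives

$$\Delta_{t+1}\le\Delta_t-\tfrac12\eta_t\|g_t\|^2-\eta_t(1-L\eta_t)\langle g_t,\xi_t\rangle+\tfrac12L\eta_t^2G^2.$$

Put $s=\mu_S/(8G^2(T+t_0))$ and $s_t=s(t+t_0-1)(t+t_0-2)$. For $t\le T$, we have $s_{t+1}\eta_tG^2\le1/2$ and $s_{t+1}(1-\eta_t\mu_S/2)=s_t$. Hoeffding's lemma and gradient dominance give

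$$\mathbb E_{j_t}e^{s_{t+1}\Delta_{t+1}}\le\exp\Big(s_{t+1}\big(\Delta_t-\tfrac14\eta_t\|g_t\|^2+\tfrac12L\eta_t^2G^2\big)\Big)\le\exp\Big(s_t\Delta_t+\frac{8sLG^2}{\mu_S^2}\Big).$$

Iterate this bound and apply Markov's inequality. With probability at least $1-\delta/3$,

$$\Delta_{T+1}\le\frac{64\kappa^2b}{T^2}+\frac{8G^2(\kappa+\log(3/\delta))}{\mu T}.$$

Combine this with Corollary 2 and Theorem 3, each at level $\delta/3$. □

## IV Proof of the Lower Bounds

For $R\ge0$ and $y\in\{-1,0,1\}$, let

$$f(w;y)=\frac\mu2(|w|-R)_+^2+\frac G2yw+\frac{GR}2+\frac{G^2}{8\mu}.$$

This loss is nonnegative, convex and $\mu$-smooth, and it satisfies Assumption 2.

Call a sample *balanced* if $\sum_iy_i=0$. For a balanced sample, $M_S=[-R,R]$ and $\mu_S=\mu$. For any other sample, the minimizer is unique. In that case, $|F_S'|^2/(2\Delta_S)$ is positive and continuous away from the minimizer, and tends to $\mu$ at the minimizer and at infinity. Thus $\mu_S>0$ always, and Assumption 3 holds if $2GR\le B$.

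Let $\rho_+$ have mean $\alpha>0$, and let $\rho_-$ be its reflection. Any $w\ge0$ under $\rho_+$, and any $w\le0$ under $\rho_-$, has excess risk at least

$$\frac{GR\alpha}2+\frac{G^2\alpha^2}{8\mu}.\tag{IV.1}$$

*Proof of Theorem 6(a).* Take $R=0$, so that every sample is in $\mathcal E$. Let $\rho_\pm$ be supported on $\{-1,1\}$, with $\alpha=\sqrt{8\mu\epsilon}/G\le1/2$. The relative entropy between $\rho_+^n$ and $\rho_-^n$ is $n\alpha\log\frac{1+\alpha}{1-\alpha}\le4n\alpha^2$. By the Bretagnolle–Huber inequality [23], any test between them errs under one of the two with probability at least $\frac14e^{-4n\alpha^2}$. Apply this to the sign of $\hat w$ and use (IV.1). □

*Proof of Theorem 6(b).* Take $R=B/(2G)$ and $\alpha=4\epsilon/B\in[1/n,1/4]$, so that (IV.1) is at least $\epsilon$. Put $q=\min\{1/2,2n\alpha^2\}\ge2\alpha$, and define

$$\rho_+(\pm1)=\frac{q\pm\alpha}2,\qquad\rho_+(0)=1-q.$$

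Each balanced sample has the same probability under $\rho_+$ and $\rho_-$. Let $P_0$ be the total probability of these samples. Under one of the two laws, with probability at least $P_0/2$, the sample is balanced and the learner has excess risk at least $\epsilon$.

It remains to estimate $P_0$. It is the constant term of $\big(1-q+\frac{q+\alpha}2x+\frac{q-\alpha}2x^{-1}\big)^n$. Rescaling $x$ and setting $q'=\sqrt{q^2-\alpha^2}$, we obtain

$$P_0=\frac1{2\pi}\int_{-\pi}^{\pi}(1-q+q'\cos t)^n\,dt.$$

The integrand is nonnegative. Let $Z=1-q+q'$. Then $Z\ge1-\alpha^2/q$ and $\alpha^2/q\le1/8$, so

$$Z^n\ge e^{-2n\alpha^2/q}\ge e^{-1-4n\alpha^2}.$$

Also $q'\le qZ$. For $|t|\le1/(\sqrt2\,n\alpha)$, the integrand is therefore at least $Z^n(1-qt^2/2)^n\ge Z^n/2$. It follows that

$$P_0\ge\frac{e^{-1-4n\alpha^2}}{2\sqrt2\,\pi n\alpha}\ge\frac{e^{-4n\alpha^2}}{25n\alpha}.$$

Substituting $\alpha=4\epsilon/B$ into $P_0/2$ gives the stated bound. □
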